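# THE PRICE OF SUPERLINEAR CONVERGENCE FOR OPTIMAL GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Secant methods are fast near a minimizer and unreliable away from it, so they are usually combined with a gradient method. Polak [11] gave such a combination. It takes Armijo steps until a secant iteration becomes efficient, and then converges with R-order $\tau_n$, the positive root of $t^{n+1}-t^n-1=0$. He observed that other convergent methods could replace Armijo's.

The best replacement, in the worst-case sense, is now known exactly. For $\mu$-strongly convex functions with $L$-Lipschitz gradient, the method of Taylor and Drori [14] reduces the distance to the minimizer by an explicit factor $\rho_k$ in $k$ evaluations. No deterministic method has a better dimension-free bound, for any $k$ [4]. For $\mu=0$ and function values, the same role is played by the method of Kim and Fessler [8], [3]. Can a method keep these bounds and also converge superlinearly? Alternating between two methods does not achieve this, since it replaces $\rho_k$ by $\rho_{k/2}$.

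For scalar equations, Oliveira and Takahashi [10] combine the worst-case count of bisection with superlinear convergence by spending the slack in that count. In several variables, there are quasi-Newton methods with global rates [7], [9], [13], but these do not match the exact bounds. Banert et al. [1] allow deviations from an accelerated method which preserve its guarantee. Grimmer, Shu and Wang [6] keep the exact bound for $\mu=0$ and improve it when the data permit. We know of no theorem which combines an exact bound with superlinear convergence, or which excludes the combination.

In this paper we answer the question for deterministic methods which are given $\mu$, $L$ and a starting point, but no bound on the distance to the minimizer $\hat z$.

* **For $0<\mu<L$ and $n\ge3$, the answer is no.** Every method which meets the bound $\rho_k$ for all $k$ has relative error exactly $\rho_k$ on $\frac\mu2\|z-\hat z\|^2$. Thus it converges only linearly on a function which one secant step minimizes. If $n\ge 2N+1$, a method which is optimal at the single step $N$ is already forced to have relative error $\rho_N$ there. This strengthens the lower bound of [4].
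* **Any margin removes the obstruction.** For every $\eta>0$, any given method can be embedded in one which meets the bound $(1+\eta)\rho_k$ for all $k$. If the function is twice differentiable at $\hat z$ and the given method converges superlinearly on it, then that method receives all but finitely many evaluations. For fixed $n\geq 3$ and $L/\mu\ge2$, the delay forced by a small margin is of exact order $\log(1/\eta)$. No margin is needed if the function is $C^2$ near $\hat z$ and $\mu$ is not an eigenvalue of its hessian at $\hat z$.
* **For $\mu=0$, the answer is yes.** The exact Kim–Fessler bound can be kept at every step, with a superlinearly convergent method taking over whenever the function is strongly convex near $\hat z$.

## 2. The Optimal Gradient Method

Consider the problem

$$\min\{f(z)\mid z\in\mathbb R^n\}.\tag{1}$$

**2. Assumption:** Until section 5, $0<\mu<L$, and $f$ belongs to the class $\mathcal F$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. ¤

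We divide $f$ by $L$, so that $L=1$, and write
$$g=\nabla f,\quad q=\mu/L=1/\kappa,\quad \theta=\sqrt q,\quad m=q/(1-q),\quad R=\|z_0-\hat z\|.$$
We assume $R>0$. A *call* at $y$ returns $f(y)$ and $g(y)$. A *method* makes calls at $y_1,y_2,\dots$ and outputs $z_k$ after the $k$th call. These points may be any deterministic functions of $z_0,\mu,L$ and the answers received so far. Arithmetic is exact.

Put $b_0=1$, and define $b_{k+1}>b_k$ and $\rho_k$ by

$$\sqrt{b_{k+1}}-\sqrt{b_k}=\sqrt{qA_{k+1}},\qquad A_k=b_k-1,\qquad \rho_k=b_k^{-1/2}.\tag{3}$$

Then

$$\rho_1=\frac{1-q}{1+q},\qquad 1-\theta\le\frac{\rho_{k+1}}{\rho_k}\le1-q,\qquad \rho_k\le\kappa(1-\theta)^{k-1}.\tag{4}$$

The middle bounds follow from $1-\rho_{k+1}/\rho_k=\theta(1-\rho_{k+1}^2)^{1/2}$. The last follows from $(1-\theta)(\sqrt{b_{k+1}}-1)\ge\sqrt{b_k}-1$.

**5. Definition:** A method is *$\eta$-optimal* if $\|z_k-\hat z\|\le(1+\eta)\rho_kR$ for all $k\ge1$ and all $f\in\mathcal F$. ¤

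By conjugate duality, the members of $\mathcal F$ are exactly the functions

$$f(y)=\min_p\left\{m\psi(p)+\tfrac m2\|p\|^2+\tfrac12\|y-p\|^2\right\}\tag{6}$$

with $\psi$ closed, proper and convex. For a call at $y$, put $p=y-g(y)$ and $\xi=y-g(y)/q$. These form the unique pair satisfying

$$p=(1-q)y+q\xi,\qquad -\xi\in\partial\psi(p).\tag{7}$$

The answer to the call is equivalent to the triple $(p,\xi,\psi(p))$. The minimizer is characterized by $-\hat z\in\partial\psi(\hat z)$.

A *certificate* is a triple $(p,w,\Gamma)$, with $\psi(p)$ known, such that

$$\psi(X)\ge\psi(p)-\Gamma-\langle w,X-p\rangle\quad\text{for all }X.\tag{8}$$

Necessarily $\Gamma\ge0$. Its *center* is $c=(p+w)/2$ and its *radius* is $\omega=(\Gamma+\|p-w\|^2/4)^{1/2}$. Each call gives the certificate $(p,\xi,0)$.

Given a certificate and a new answer $(p',\xi',\psi(p'))$, put
$$d=\xi'-w,\qquad v=p'-p,\qquad I=\psi(p)-\psi(p')-\langle\xi',v\rangle\ge0.$$
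The *update with weight* $\gamma\in[0,1]$ is $(p',w',\Gamma')$, where

$$w'=w+(1-\gamma)d,\qquad\Gamma'=\gamma(\Gamma-I-\langle d,v\rangle).\tag{9}$$

This is a form of the averaging used in [2], [5].

**10. Lemma:** Every certificate satisfies $\|\hat z-c\|\le\omega$. Its update is a certificate, and $\langle d,v\rangle\le\Gamma$.

**Proof:** Add (8), with $X=\hat z$, to $\psi(p)\ge\psi(\hat z)-\langle\hat z,p-\hat z\rangle$. The result is $\langle\hat z-w,\hat z-p\rangle\le\Gamma$, which is the first claim. At $p'$, the gap between $\psi$ and the minorant (8) is $\Gamma-I-\langle d,v\rangle$, which is therefore nonnegative. Averaging that minorant with the new tangent gives (9). ¤

In this notation, the method of [14] is

$$y_{k+1}=\frac{A_kp_k+2(\sqrt{b_kb_{k+1}}-b_k)z_k}{(1-q)A_{k+1}},\qquad \gamma=\frac{A_k}{A_{k+1}},\qquad z_{k+1}=\frac{z_0+A_{k+1}c_{k+1}}{b_{k+1}}.\tag{11}$$

Terms multiplied by $A_0=0$ are omitted. By (3), $y_{k+1}$ is a convex combination of $p_k$ and $z_k$. We need the analysis of [14] in the following form.

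**12. Lemma:** For (11), let $I_i$ be the value of $I$ at call $i$, and let $\sigma_k=\sum_{i=1}^{k-1}A_iI_{i+1}$. Then, for $k\ge1$,
$$\|z_k-\hat z\|\le\rho_kR,\qquad \omega_k^2=\rho_k^2\|c_k-z_0\|^2-\frac{\sigma_k}{A_k},\qquad z_k-\xi_k=\frac{\rho_k}{\rho_{k-1}}(z_{k-1}-\xi_k).$$

**Proof:** Use primes for the index $k+1$. Since $A'(w'-\xi')=A(w-\xi')$, (7) and (11) give
$$b'(z'-\xi')-b(z-\xi')=\tfrac12\big[A'(p'-\xi')-A(p-\xi')\big]=(\sqrt{bb'}-b)(z-\xi').$$
This proves the third claim. Next, the expression
$$E_k=A_k\big(\Gamma_k-\langle X-w_k,X-p_k\rangle\big)+b_k\|X-z_k\|^2-\|X-z_0\|^2$$
does not depend on $X$, and $E_0=0$. Taking $X=\xi'$ in both $E$ and $E'$ gives $E'=E-AI$. Hence $E_k=-\sigma_k$. The choices $X=\hat z$ and $X=c_k$ give the other two claims. ¤

## 3. The Obstruction

It was noted in [14] that (11) attains its bound on $f_0(z)=\frac q2\|z-\hat z\|^2$. We now show that no optimal method can avoid this, however it adapts to the data.

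Let $n\ge3$. Choose the origin and the unit of length so that $f_0$ has minimizer $0$ and $z_0=e$ is a unit vector. Then $f_0$ corresponds to $\psi=0$. Fix a method, let $y_i$ be its calls on $f_0$, and put
$$p_i=(1-q)y_i,\qquad \pi_i=2\rho_i/(1+\rho_i).$$
We shall see that optimality forces $p_i=\pi_ie$.

Suppose that the method is run for $j$ calls on some finite convex $\psi$, and that the answers have first components $\tilde p_1,\dots,\tilde p_j$. Call $X$ a *candidate* if

$$H_i(X):=\psi(\tilde p_i)-\psi(X)+\langle X,\tilde p_i-X\rangle\ge0,\qquad i=1,\dots,j.\tag{13}$$

In that case $\max\{\psi,\ \psi(X)+\langle X,X-\cdot\rangle\}$ dominates $\psi$ and equals it at $X$ and at every $\tilde p_i$. It therefore gives the same answers, and the corresponding $f$ has minimizer $X$. Hence, if $X^+\ne X^-$ are candidates, the worst-case relative error of $z_j$ is at least

$$\frac{\|X^+-X^-\|}{\|X^+-e\|+\|X^--e\|}.\tag{14}$$

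The first lemma supplies a configuration which exploits any deviation $\delta$.

**15. Lemma:** There is a $c_0>0$, depending only on $q$, with the following property. For every $k\ge1$ and $\delta\in\mathbb R^n$, there are a two-dimensional subspace $\Pi$ containing $e$ and $\delta$, a unit vector $\nu\in\Pi$, a point $x\in\Pi$ and a number $s$ such that, with $\lambda=\pi_k\langle\nu,e\rangle$ and $h^2=\|x-e\|^2/A_{k+1}$,

$$\langle\nu,e\rangle\ge c_0,\qquad \langle\nu,x\rangle=\lambda\le s,\tag{16}$$

$$\langle x,\pi_ke-x\rangle\ge h^2+c_0\pi_k^2,\tag{17}$$

$$\langle x-s\nu,\ \pi_{k+1}e+\delta+qs\nu-x\rangle\ge h^2+c_0\pi_k\|\delta\|.\tag{18}$$

**Proof:** Write $\pi=\pi_k$, use primes for the index $k+1$, and let $D=(1-\pi)/\sqrt{qA'}$. Substituting $\pi=2/(\sqrt b+1)$ and (3), we find
$$\pi-\pi'=\frac{2(\sqrt{b'}-\sqrt b)}{(\sqrt b+1)(\sqrt{b'}+1)}=q\pi+2qD.$$
By (4) and $\pi\le\pi_1=1-q$, the ratios of $D$, $\rho'$ and $\pi$ lie between positive constants depending only on $q$.

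Write $\delta=\delta_1e-\delta_2e_2$, with $\delta_2\ge0$ and $e_2$ a unit vector orthogonal to $e$. Let $\Pi$ be spanned by $e$ and $e_2$. Put $\iota=\frac12$ if $\delta_1\ge0$, and $\iota=2$ otherwise. Define $\phi\in(0,\pi/2)$, an acute angle, by
$$D\cos^2\phi=\iota\rho'\sin^2\phi.$$
Both $\sin\phi$ and $\cos\phi$ are bounded below in terms of $q$. Set
$$\nu=e\cos\phi+e_2\sin\phi,\qquad\bar\nu=e\sin\phi-e_2\cos\phi,$$
$$x=(\pi\cos\phi)\nu+(\rho'\sin\phi)\bar\nu,\qquad s=(\pi+D)\cos\phi.$$
Then (16) holds. Since $e=\nu\cos\phi+\bar\nu\sin\phi$,
$$h^2=qD^2\cos^2\phi+\rho'(\pi'-\rho')\sin^2\phi.$$
Also $\langle x,\pi e-x\rangle=\rho'(\pi-\rho')\sin^2\phi$. This exceeds $h^2$ by $q\rho'[\pi+(2-\iota)D]\sin^2\phi$, which proves (17).

Finally,
$$x-s\nu=-(D\cos\phi)\nu+(\rho'\sin\phi)\bar\nu,$$
$$\pi'e+qs\nu-x=-(qD\cos\phi)\nu+(\pi'-\rho')(\sin\phi)\bar\nu.$$
The inner product of these two vectors is $h^2$, and
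$$\langle x-s\nu,\delta\rangle=\delta_1(1-\iota)\rho'\sin^2\phi+\delta_2(D+\rho')\sin\phi\cos\phi.$$
The choice of $\iota$ gives (18). ¤

**19. Lemma:** Suppose that $k\ge1$, $0\le\varepsilon\le c_0/2$, and $\|p_i-\pi_ie\|\le\varepsilon\pi_i$ for $i\le k$. Put $\beta=1-\varepsilon/c_0$ and apply lemma (15) to $\delta=p_{k+1}/\beta-\pi_{k+1}e$. Let
$$h_1^2=h^2+c_0\pi_k\min\{\pi_k,\|\delta\|\},\qquad \psi(p)=\beta s\max\{0,\ \beta\lambda-\langle\nu,p\rangle\}.$$
When the method is run on $\psi$, its first $k$ answers are those of $f_0$, and $\tilde p_{k+1}\in\Pi$. For every unit vector $t\perp\Pi$, the point $\beta(x+h_1t)$ is a candidate after $k+1$ calls.

**Proof:** For $i\le k$ we have $\langle\nu,p_i\rangle\ge\pi_i(\langle\nu,e\rangle-\varepsilon)\ge\beta\lambda$. So $\psi(p_i)=0$, and since $\psi\ge0$, these answers are unchanged.

Let $X=x+h_1t$, so that $\psi(\beta X)=0$. By (17), $\|X\|^2\le\pi_k\langle X,e\rangle$ and $\langle X,e\rangle\ge c_0\pi_k$. In particular, $\|X\|\le\pi_k$. Hence, for $i\le k$,
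$$\langle X,p_i\rangle\ge\pi_i(\langle X,e\rangle-\varepsilon\pi_k)\ge\beta\pi_k\langle X,e\rangle\ge\beta\|X\|^2,$$
which gives $H_i(\beta X)\ge0$.

By (7), $\tilde p_{k+1}=p_{k+1}+q\beta s'\nu$ for some $s'\in[0,s]$. Using $\psi(p)\ge\beta s\langle\nu,\beta X-p\rangle$, we obtain
$$H_{k+1}(\beta X)\ge\beta^2\langle X-s\nu,\ p_{k+1}/\beta+qs'\nu-X\rangle.$$
The right side is nonincreasing in $s'$, because $\lambda\le s$. At $s'=s$ it is nonnegative, by (18). ¤

The next lemma shows that, in high dimension, a loss cannot be recovered later. It is an adaptive version of the orthogonal construction in [4].

Say that the method is *behind at call $j$, with room $T$*, if there are a finite convex $\psi$, a subspace $T\neq\{0\}$, a point $x$ and an $h>0$ such that:

* $\psi$ is constant along $T$;
* $e$, $x$ and $\tilde p_1,\dots,\tilde p_j$ are orthogonal to $T$;
* $H_i(x)\ge h^2$ for $i\le j$, and $A_jh^2>\|x-e\|^2$.

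Then $x\pm ht$ are candidates for any unit $t\in T$, and (14) exceeds $\rho_j$.

**20. Lemma:** If the method is behind at call $j$ with $\dim T\ge3$, then it is behind at call $j+1$ with room of dimension at least $\dim T-2$.

**Proof:** Let $y$ be the next call. Choose a unit $t\in T$ orthogonal to $y$, and let $T'=T\cap\{t,y\}^\perp$. Put
$$\zeta=h\,(qA_{j+1}/b_{j+1})^{1/4},\qquad \alpha=h^2/\zeta\ge\zeta,\qquad x'=x+\zeta t,$$
$$\psi'(p)=\max\{\psi(p),\ \psi(x)+h^2+\langle x,x-p\rangle-\alpha\langle t,p\rangle\}.$$
The first $j$ answers are unchanged, and $\psi'(x')=\psi(x)$. By (7), every $\tilde p_i$, $i\le j+1$, is orthogonal to $T'$ and satisfies $0\le\langle t,\tilde p_i\rangle\le q\alpha$.

Bounding $\psi'$ below by its second piece gives
$$H'_i(x')\ge h^2-\zeta^2-(\alpha-\zeta)\langle t,\tilde p_i\rangle\ge(1+q)h^2-\zeta^2-qh^4/\zeta^2=:Q.$$
By (3),
$$A_{j+1}Q-\zeta^2=\Big[(1+q)A_{j+1}-2\sqrt{qA_{j+1}b_{j+1}}\Big]h^2=A_jh^2.$$
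Thus $A_{j+1}Q>\|x'-e\|^2$, and we may take $h'=\sqrt Q$. ¤

**21. Theorem:** Let $0<\mu<L$, and run a method on $f_0(z)=\frac\mu2\|z-\hat z\|^2$, for any $\hat z\ne z_0$.

(a) There is a $\Lambda>1$, depending only on $\kappa$, such that if $n\ge3$ and the method is $\eta$-optimal, then

$$\|z_k-\hat z\|\ge(1-\eta\Lambda^k)\rho_kR\qquad\text{for all }k\ge1.\tag{22}$$

If $\eta=0$, then $\|z_k-\hat z\|=\rho_kR$, and the calls are

$$y_k=\hat z+\frac{\pi_k}{1-q}(z_0-\hat z).\tag{23}$$

(b) Let $N\geq1$ and $n\ge2N+1$. Suppose only that $\|z_N-\hat z\|\le\rho_NR$ for all $f\in\mathcal F$. Then, on $f_0$, equality holds, and the first $N$ calls are given by (23).

**Proof:** We begin with two observations.

(i) *If $y_1\ne e$, the method is behind at call 1.* Take $\psi=-\langle\xi,\cdot\rangle$ with $\xi=e-a(y_1-e)$ and $0<a<1/m$. Then
$$H_1(e)=a(1-q-qa)\|y_1-e\|^2>0.$$
So we may take $x=e$, with room of dimension $n-2$. In this case (14) equals $1$.

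(ii) *If $\|p_i-\pi_ie\|\le\varepsilon\pi_i$ for $i\le k$, with $\varepsilon<1$, and $z_k$ meets the bound $(1+\eta)\rho_k$ on $\mathcal F$, then $\|z_k\|\ge(1-2\varepsilon-\eta)\rho_k$ on $f_0$.* Indeed, $X=(1-\varepsilon)\pi_ke$ is a candidate for $\psi=0$. Therefore
$$\|z_k\|\ge\|X\|-(1+\eta)\rho_k(1-\|X\|)\ge\|X\|(1+\rho_k)-(1+\eta)\rho_k,$$
and $\pi_k(1+\rho_k)=2\rho_k$.

To prove (b), let $j\le N$ be the first index with $p_j\ne\pi_je$. If $j=1$, use (i). If $j>1$, use lemma (19) with $\varepsilon=0$, which gives $H_i(x)\ge h_1^2>h^2$. In either case the method is behind at call $j$, with room of dimension $n-2\ge2N-1$. By lemma (20) it is behind at call $N$, a contradiction. Hence (23) holds, and (ii) completes the proof of (b).

To prove (a), let $C$ denote constants depending only on $q$. We may assume that $\eta$ is small in terms of $q$, since (22) is otherwise trivial for large $\Lambda$. Then $(1+\eta)\rho_1<1$, and $p_1=\pi_1e$ by (i).

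Suppose that the hypothesis of lemma (19) holds, and let $X=x\pm h_1t$. Since $\|X-e\|\ge1-\pi_k\ge q$, (14) gives
$$h_1\le(1+\eta)\rho_{k+1}\|X-e/\beta\|\le[1+C(\varepsilon+\eta)]\,\rho_{k+1}\|X-e\|.$$
Now $\rho_{k+1}^2\|X-e\|^2=h^2+\rho_{k+1}^2(h_1^2-h^2)$ and $h\le h_1\le\pi_k$. Consequently
$$(1-\rho_1^2)(h_1^2-h^2)\le C(\varepsilon+\eta)\pi_k^2,$$
so that $\min\{\pi_k,\|\delta\|\}\le C(\varepsilon+\eta)\pi_k$. When $\varepsilon+\eta$ is below a threshold depending only on $q$, it follows that
$$\|p_{k+1}-\pi_{k+1}e\|\le C(\varepsilon+\eta)\pi_{k+1}.$$
Thus $\varepsilon+\eta$ starts at $\eta$ and grows by at most a constant factor per call until it reaches the threshold. For $\Lambda$ large enough, (ii) gives (22) whenever $\eta\Lambda^k<1$. Otherwise (22) is trivial. For $\eta=0$, the induction keeps $\varepsilon=0$ forever. ¤

**24. Corollary:** For $n\ge3$ and $0<\mu<L$, no $0$-optimal method converges superlinearly on all the quadratics in $\mathcal F$, either in its outputs or in its calls. ¤

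## 4. The Gradient-Secant Method

Let $\mathcal S$ be any method, for instance a secant method. We shall give it a call only when we are far enough ahead of the required bound to waste one.

The difficulty is to get ahead. Starting with a credit of order $\eta$, we stake part of it on a slightly overaccelerated gradient iteration. The stake is recovered with a profit whenever the trapezoidal rule is accurate between successive calls.

Below, $k$ is the number of calls made so far, and $c,\omega$ refer to the current certificate.

**25. Algorithm:**

*Data:* $z_0$, $\eta\in[0,1]$, a method $\mathcal S$, $\ \ell=\lceil160/(\theta(1-\theta))\rceil$, $\ \lambda=-\log(1-\theta)$.

*Step 1:* Perform one iteration of (11) and output $z_k$. If $k\ge2$ and $p_k=p_{k-1}\in[\xi_{k-1},\xi_k]$, replace the certificate by $(p_k,p_k,0)$.

*Step 2:* Set $R_-=\|c-z_0\|-\omega$, and define $t_i=(1+\eta)\rho_i\exp(-\rho_i)R_-$ for all $i$. If $\omega\ge t_k$, go to step 1; else set $u=\omega$ and go to step 3.

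*Step 3:* Set $\delta=\log(t_k/u)$, with $\delta=\infty$ if $u=0$. If $\delta\ge\lambda+\frac14$, go to step 4; else go to step 5.

*Step 4:* Make the next call of $\mathcal S$ and give it the answer. If the resulting certificate $(p',\xi',0)$ has radius less than $u$, adopt it and set $u$ equal to that radius. Output $c$ and go to step 3.

*Step 5:* Set $s=\frac1{26}\min\{\delta,\frac14\}$, $B=0$, $j=0$. Let $r\in(0,1-\theta)$ solve

$$(1-r)^2=q(1+sr^2).\tag{26}$$

*Step 6:* Make a call at

$$y'=w+\frac r{1-q}(p-w-qsB).\tag{27}$$

Update the certificate with weight $r^2$, set $B=\xi'-w'$, and output the new center.

*Step 7:* If $j\ge1$, let $y$ be the preceding call and test whether

$$2[f(y')-f(y)]-\langle g(y)+g(y'),y'-y\rangle\le m\,r^{2j}u^2/\ell.\tag{28}$$

Set $j=j+1$. If the test failed or $j=\ell$, replace $u$ by $\exp(13s)r^ju$ and go to step 3; else go to step 6. ¤

Apart from the work of $\mathcal S$, each call costs $O(n)$ operations. A passage from step 5 back to step 3 will be called a *run*.

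For $s=0$, (27) is the triple momentum method [15]. Van Scoy and Lessard [16] showed that its asymptotic rate can be beaten on $C^2$ functions. Here we need more: an improvement whose worst-case loss is as small as we please.

**29. Lemma:** Suppose that a run starts with $\omega\le u$, and put $u_j=r^ju$. After $j$ calls of the run, $\omega\le\exp(13s)u_j$. The next call of the run, if any, is within $3u_j$ of $\hat z$. Moreover,

$$\log\frac{1-\theta}r\ge\frac{40s}\ell,\qquad r\ge0.99(1-\theta).\tag{30}$$

**Proof:** Note that $s<0.01$. By (26),
$$\theta sr^2/3\le1-\theta-r\le\theta sr^2/2,$$
and (30) follows.

Put $M=p-w$ and
$$P=(1-r)M+qs(1+r)B,\qquad\Phi=(1+s)\Gamma+\frac{\|P\|^2}{4q}.$$
By (7), (9) and (27),
$$v=q(d+sB)-P,\qquad M'=M+v-(1-r^2)d,\qquad B'=r^2d.$$
Substituting these and using (26), we obtain
$$P'=r(1-r)(M-qsB)-2qrd=r\,[P-2q(d+sB)].$$
Hence $\|P'\|^2=r^2(\|P\|^2+4q\langle d+sB,v\rangle)$, and

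$$\Phi'=r^2\big[\Phi-(1+s)I-s\langle d-B,v\rangle\big].\tag{31}$$

For $j\ge1$ we have $d-B=\xi'-\xi$. Therefore $-\langle d-B,v\rangle=I+J$, where
$$J=\psi(p')-\psi(p)+\langle\xi,v\rangle.$$
Substituting $m\psi(p)=f(y)-\frac12\|g(y)\|^2-\frac m2\|p\|^2$ and $m\xi=mp-g(y)$ shows that $m(J-I)$ is the left side of (28). Thus a call which passes the test satisfies

$$\Phi'=r^2(\Phi-I+sJ)\le r^2(\Phi+su_j^2/\ell).\tag{32}$$

We now prove by induction that

$$\Phi\le(1+20s)u_j^2,\qquad\theta\|B\|\le3u_j.\tag{33}$$

Initially $\Phi\le(1+s)u^2$ and $B=0$. Assume (33) and put $Q=(P-qsB)/(2\theta)$. Then $v=\theta(\theta d-2Q)$, and
$$(\Gamma+\|Q\|^2)^{1/2}\le\sqrt\Phi+1.5su_j\le1.2u_j.$$
By lemma (10),
$$\|\theta d-Q\|^2-\|Q\|^2=\langle d,v\rangle\le\Gamma.$$
So both $\theta\|d\|$ and $\|v\|/\theta$ are at most $2.4u_j$. This gives $\theta\|B'\|\le3u_{j+1}$ and
$$-\langle d-B,v\rangle\le\|Q\|^2+\|B\|\|v\|\le9u_j^2.$$
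By (31), any call therefore increases $\Phi/u_j^2$ by at most $9s$. All calls of a run except the first and the last obey (32), and together they increase it by at most $s$. This proves (33).

Finally, $1-r\ge\theta$ gives $\|M\|/2\le\|P\|/(2\theta)+3su_j$. Hence
$$\omega\le\sqrt\Phi+3su_j\le(1+13s)u_j.$$
Since $r\le1-q$, the point (27) is within $3su_j$ of the segment $[w,p]$. Its distance from $\hat z$ is at most $2\omega+3su_j\le3u_j$. ¤

**34. Theorem:** For every $n$, every $\eta\in[0,1]$ and every $\mathcal S$, algorithm (25) is $\eta$-optimal.

**Proof:** Lemma (12) covers step 1. The replacement made there is valid because $\partial\psi(p_k)$ is convex. By lemma (10), $R_-\le R$. It therefore suffices to show that each later output is within $t_k$ of $\hat z$. By (4),

$$\log(t_{k+1}/t_k)\ge-\lambda+q\rho_k.\tag{35}$$

We claim that $\omega\le u<t_k$ at every visit to step 3. This is true at the first visit. Step 4 does not increase $u$, so it reduces $\delta$ by at most $\lambda$ and leaves $\delta\ge\frac14$.

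During a run, lemma (29) bounds the error by $\exp(\delta/2)(1-\theta)^ju<t_{k+j}$. If the run ends at call $k'$, (35) shows that the new credit satisfies

$$\delta'\ge\delta/2+q\rho_{k'}>0.\tag{36}$$

This proves the claim and the theorem. ¤

We turn to the rate of convergence. Suppose that $g$ is differentiable at $\hat z$, with derivative $H$, which is then symmetric. There is a $\varrho\in(0,\infty]$ such that

$$\|g(y)-H(y-\hat z)\|\le\varepsilon_0\|y-\hat z\|\quad\text{for }\|y-\hat z\|\le\varrho,\qquad\varepsilon_0=\frac{q(1-\theta)^2}{60\ell}.\tag{37}$$

Let $g^{(j)}$ be the gradient at the $j$th call of $\mathcal S$. We say that $\mathcal S$ is *superlinear on $f$* if $\|g^{(j)}\|^{1/j}\to0$.

**38. Theorem:** Suppose that $f\in\mathcal F$ is twice differentiable at $\hat z$. If $\eta=0$, suppose also that $f$ is $C^2$ near $\hat z$ and that $\mu$ is not an eigenvalue of its hessian at $\hat z$.

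(a) Algorithm (25) makes the $j$th call of $\mathcal S$ at some time $k_j=O(j)$, and $\|z_{k_j}-\hat z\|\le\|g^{(j)}\|/(2q)$.

(b) If $\eta>0$ and $\kappa\ge2$, then, with an absolute constant $C$,

$$k_j\le C\left(j+\sqrt\kappa\,\log\frac{\kappa(1+R/\varrho)}\eta\right).\tag{39}$$

(c) If $\mathcal S$ is superlinear on $f$, then it receives all but finitely many calls. Hence the outputs converge R-superlinearly, with at least the R-order per call of $\|g^{(j)}\|$.

**Proof:** *The algorithm reaches step 3.* For $\eta>0$, lemma (12) shows that this happens at the latest when $\rho_k<\eta/4$.

Let $\eta=0$, and suppose that it never happens. By lemmas (10) and (12), $\omega_k\to0$, and $c_k,p_k,z_k,y_k,\xi_k$ all tend to $\hat z$. If some $\sigma_k$ were positive, lemma (12) would give $\limsup\omega_k/\rho_k<R$. Since $t_k/\rho_k\to R$, step 2 would then lead to step 3. Hence $I_{k+1}=0$, that is, $-\xi_{k+1}\in\partial\psi(p_k)$, for all $k\ge1$.

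By (7), the map $y\mapsto y-g(y)/q$ then takes the same value at $y_{k+1}$ and at $(p_k-q\xi_{k+1})/(1-q)$. By hypothesis this map is injective near $\hat z$. So $p_{k+1}=p_k=\hat z$ for large $k$.

Take $\hat z$ as origin and put $\beta=\rho_{k+1}/\rho_k$. By (3), (7), (11) and lemma (12),
$$\xi_{k+1}=-\frac{2\beta}{1-\beta}z_k,\qquad z_{k+1}=-\beta z_k.$$
Thus $\hat z\in[\xi_{k+1},\xi_{k+2}]$. Step 1 then produces a certificate of radius zero, and step 3 is reached, a contradiction.

*The credit grows.* Let $K$ be the least integer such that step 3 has been reached by call $K$ and $6\rho_KR\le\varrho$. Consider a run which starts after call $K$. Since $u<t_k\le2\rho_kR$, lemma (29) places all its calls in the ball of (37).

The left side of (28) vanishes for quadratics. By (37), it is therefore at most
$$6\varepsilon_0\max\{\|y-\hat z\|,\|y'-\hat z\|\}^2\le54\varepsilon_0u_j^2/r^2\le mu_j^2/\ell.$$
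So the run has full length $\ell$. By (30) and (35),

$$\delta'\ge\delta+27s\ge\delta+\min\{\delta,\tfrac14\}.\tag{40}$$

The first visit to step 3 after call $K$ occurs at some $k'\le K+\ell$. At that visit, $\delta\ge\min\{\frac14,q\exp(-\lambda k')\}$, by (36) and (4). By (40), we have $\delta\ge\frac14$ by call
$$K'=k'+\ell\log_2\big(\kappa\exp(\lambda k')\big).$$

From then on, each run adds at least $\frac14$ to $\delta$, and each call of $\mathcal S$ removes at most $\lambda$. A run starts only when $\delta<\lambda+\frac14$. So at most $1+4\lambda j$ further runs precede the $j$th call of $\mathcal S$, and
$$k_j\le K'+j+\ell(1+4\lambda j).$$
The certificate offered in step 4 has radius $(1-q)\|g^{(j)}\|/(2q)$. This proves (a).

For $\kappa\ge2$ we have $\ell=O(\sqrt\kappa)$ and $\ell\lambda=O(1)$. Bounding $K$ by (4) gives (b).

Finally, just after call $k_j$,
$$\delta\ge-\log\|g^{(j)}\|-O(j).$$
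If $\mathcal S$ is superlinear, this tends to infinity, so that eventually step 3 always leads to step 4. This proves (c). ¤

Polak proves the following for $f\in\mathcal F$ of class $C^3$ ([11], lemma 27 and theorem 33, with his parameter $b\ge2/\mu$). The iterates $x_i$ of his algorithm converge with R-order at least $\tau_n$. Eventually each iteration makes two calls, one at $x_i$ and one within $\|x_i-x_{i-1}\|$ of it. We may take this algorithm as $\mathcal S$.

**41. Corollary:** Let $0<\eta\le1$.

(a) There is an $\eta$-optimal method which converges with R-order at least $\tau_n$ per two calls on every $f\in\mathcal F$ of class $C^3$.

(b) Let $n\ge3$ and $\kappa\ge2$. Let $N(\eta)$ be the least number of calls within which some $\eta$-optimal method outputs the minimizer of every quadratic in $\mathcal F$. Then
$$\frac{\log(1/\eta)}{\log\Lambda}\le N(\eta)\le C\left(n+\sqrt\kappa\log\frac\kappa\eta\right),$$
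where $C$ is absolute and $\Lambda$ depends only on $\kappa$.

**Proof:** Part (a) follows from theorems (34) and (38). In (b), the lower bound is (22). For the upper bound, let $\mathcal S$ compute the hessian from $n+1$ gradients and then call at the Newton point. Apply (39) with $j=n+2$ and $\varrho=\infty$. ¤

## 5. The Case $\mu=0$

Now let $f$ be convex, with $1$-Lipschitz gradient and a minimizer $\hat z$. Put
$$a_0=0,\qquad a_{k+1}=a_k+1+\sqrt{1+2a_k},\qquad \Theta(a)=\tfrac12\big(1+\sqrt{1+4a}\big).$$
The bound of Kim and Fessler [8] after $k$ calls is

$$f(z_k)-f(\hat z)\le\frac{R^2}{2\Theta(a_k)^2}.\tag{42}$$

For each $k$, no deterministic method has a smaller bound valid in all dimensions [3].

We use $f(y)=\min_p\{\varphi(p)+\frac12\|y-p\|^2\}$, where $\varphi\ge f$ is closed and convex and has the same minimum and minimizers as $f$. A call gives $p=y-g(y)$, the value $\varphi(p)$ and the subgradient $g(y)\in\partial\varphi(p)$. We maintain $(p,x,a,\sigma)$, with $\sigma\ge0$, such that

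$$2a[\varphi(p)-\varphi(X)]+\|x-X\|^2+\sigma\le\|z_0-X\|^2\quad\text{for all }X.\tag{43}$$

Initially $x=z_0$ and $a=\sigma=0$; terms multiplied by $a=0$ are omitted. Two operations preserve (43).

The first is the *gradient step* of [8]. Put $\Delta=1+\sqrt{1+2a}$ and $a'=a+\Delta=\Delta^2/2$. Call at $y=(ap+\Delta x)/a'$, obtaining $p'$ and $g'$. With $I=\varphi(p)-\varphi(p')-\langle g',p-p'\rangle\geq0$, convexity gives

$$2a'[\varphi(p')-\varphi(X)]-2a[\varphi(p)-\varphi(X)]\le2\Delta\langle g',x-X\rangle-2a'\|g'\|^2-2aI.\tag{44}$$

So (43) holds for $(p',\ x-\Delta g',\ a',\ \sigma+2aI)$.

The second is a *purchase*, which needs no call. Suppose we know that
$$W[\varphi(p)-\varphi(X)]\le G+\langle S,p-X\rangle\quad\text{for all }X.$$
Then (43) holds for $(p,\ x-S,\ a+W,\ \sigma-\chi)$, where the *cost* is
$$\chi=2G+2\langle S,p-x\rangle+\|S\|^2.$$

**45. Algorithm:** Let $j$ count the calls of $\mathcal S$ made so far. A purchase is *allowed* if $\sigma>0$ and $\chi\le\sigma/(j+2)^2$.

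*Step 1:* If $a\ge a_{k+1}$, go to step 3; else take a gradient step and go to step 2.

*Step 2:* If the last two calls were gradient steps, with data $(\Delta_i,p_i,g_i)$, $i=1,2$, form
$$W=\Delta_1+\Delta_2,\quad S=\Delta_1g_1+\Delta_2g_2,\quad G=\Delta_1[\varphi(p_2)-\varphi(p_1)-\langle g_1,p_2-p_1\rangle],$$
and make this purchase if it is allowed. Go to step 4.

*Step 3:* Make the next call of $\mathcal S$, obtaining $p'$ and $g'$. If $\varphi(p')<\varphi(p)$, replace $p$ by $p'$. Make the purchase $S=Wg'$, $G=W\langle g',p'-p\rangle$, with the largest allowed $W$.

*Step 4:* Output $(ap+\Theta(a)x)/(a+\Theta(a))$ and go to step 1.

If a gradient vanishes, or if $S=0$ and $G=0$ in step 2, a minimizer has been identified. From then on, output it and give all calls to $\mathcal S$. ¤

**46. Theorem:** Algorithm (45) satisfies (42) for all $k\ge1$ and all convex $f$ with $1$-Lipschitz gradient and a minimizer. Suppose also that $f$ is strongly convex near $\hat z$ and that $\mathcal S$ is superlinear on $f$. Then $\mathcal S$ receives all but finitely many calls, and after its $j$th call the output is within $O(j\|g^{(j)}\|^{1/2})$ of $\hat z$. In particular, its R-order is preserved.

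**Proof:** By induction, $a\ge a_k$. Let $y$ be the output. Inequality (44) holds at $y$ with $\Delta=\Theta(a)$ and $a'=a+\Delta=\Delta^2$. Add $a'\|g'\|^2$ to both sides and use (43) with $X=\hat z$. This gives $2\Theta(a)^2[f(y)-f(\hat z)]\le R^2$, and hence (42).

For the remaining claims, we may assume that no minimizer is identified. By (43), $\sigma\le R^2$, $\|x-\hat z\|\le R$ and $p\to\hat z$.

A purchase in step 2 adds $\Delta_1+\Delta_2\ge2+\Delta_2$ to $a$. This is at least what the next gradient step would add, so the next call goes to $\mathcal S$. Thus there are at most two purchases for each $j$. It follows that $\sigma$ never falls below a quarter of an earlier value, that the total expenditure is finite, and hence that $\sum aI<\infty$.

At gradient steps, $a$ is of order $k^2$, $\Delta$ is of order $k$, and $\Delta\|g'\|\le2R$. Since $\varphi(p)\ge f(p+g')-\frac12\|g'\|^2$, with equality at $p'$, local strong convexity gives a $\mu_0>0$ such that, for large $k$,

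$$I\ge f(y+p-p')-f(y)-\langle g',p-p'\rangle\ge\tfrac{\mu_0}2\|p-p'\|^2.\tag{47}$$

A gradient step satisfies $x+x'=2p+\Delta(p'-p)$. For two consecutive steps $p_0\to p_1\to p_2$, we therefore have
$$S=(\Delta_1-2)(p_1-p_0)-\Delta_2(p_2-p_1),$$
$$0\le G\le\Delta_1\langle g_2-g_1,p_2-p_1\rangle\le4R\|p_2-p_1\|.$$
Also $\|S\|\le2R$. Hence the cost in step 2 is $O\big(k(\|p_1-p_0\|+\|p_2-p_1\|)\big)$.

If $\sigma$ were always zero, every call would be a gradient step with $aI=0$. Then (47) would eventually give $S=0$ and $G=0$, which we have excluded. So $\sigma$ is eventually bounded away from zero.

By (47), $\sum k^2\|p'-p\|^2<\infty$, the sum being over gradient steps. If calls $k+1,\dots,2k$ are all gradient steps, then some purchase of cost $O(k^{-1/2})$ was refused, which forces $k=O((j+2)^4)$. So the times of the calls of $\mathcal S$ satisfy
$$k_{j+1}\le2\max\{k_j,\ C(j+2)^4\}$$
for some $C$. Therefore $k_j=O(2^j)$ and $a_{k_j+1}=O(4^j)$.

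The calls of $\mathcal S$ tend to $\hat z$, so $\|p'-x\|$ is bounded in step 3. That step therefore gives $a\ge c_1/(j^2\|g^{(j)}\|)$ for some $c_1>0$. For large $j$ this exceeds $a_{k_j+1}$, and the next call again goes to $\mathcal S$. The error bound follows from $f(z_k)-f(\hat z)\le R^2/(2a)$ and local strong convexity. ¤

## Conclusion

We have determined whether the gradient part of a gradient-secant method can be exactly optimal. For $\mu=0$ it can. For $\mu>0$ and $n\ge3$ it cannot, although any positive margin suffices, and the margin can be dropped for $C^2$ functions whose hessian at the minimizer does not have $\mu$ as an eigenvalue. Since $\mathcal S$ was arbitrary, the positive results also apply to other methods, such as BFGS under the hypotheses of [12].

The obstruction has been proved for deterministic methods whose guarantee is relative to an unknown initial distance. We have not settled whether it occurs for $n\le2$, nor the dependence on $\kappa$ in corollary (41)(b). The constants in algorithm (25) were chosen to simplify the proofs, and we make no claim about its numerical performance.
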